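# A Short Proof of the Oracle Property in Semiparametric Mixture Cure Models with Finite Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Shao (2020) stated that the maximum penalized likelihood estimator in the logistic/Cox mixture cure model converges at rate $n^{-1/2}+a_n$, where $a_n$ is the largest slope of the penalty at the nonzero coefficients, and that it has the oracle property. We give a short, self-contained proof that includes the baseline hazard. It assumes bounded covariates, a compact coefficient set, identifiability, nonsingular information, and follow-up that ends at a fixed time reached with positive probability. The penalty must asymptotically favor no point over the true one, and the oracle property needs $a_n=O_p(n^{-1/2})$. The proof expresses the estimation error through the gradient of the unpenalized likelihood, and then bounds that gradient by one inequality. Finite follow-up replaces the integrability condition of Zhu and Shao. We prove that under their condition alone, asymptotic normality can fail even for a regression coefficient.

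**Key Words:** Mixture cure model, Penalized likelihood, Nonparametric maximum likelihood, Oracle property, Adaptive LASSO, SCAD.

## 1. Introduction

When some patients never experience the event under study, a covariate may affect the chance of cure, the failure time of the uncured, or both. The mixture cure model describes the first effect by logistic regression and the second by Cox regression (Kuk and Chen, 1992; Sy and Taylor, 2000; Peng and Dear, 2000). Liu *and others* (2012) and Masud *and others* (2018) selected its covariates by penalized likelihood, in the manner of Fan and Li (2001), Zou (2006) and Zhang and Lu (2007).

The asymptotic theory of the unpenalized estimator is due to Fang *and others* (2005) and Lu (2008), who built on Murphy (1994, 1995). See Hou *and others* (2016) and Mohammad *and others* (2019) for later treatments, and Liu and Zeng (2013) for an oracle theorem in transformation models. For the penalized estimator, Zhu and Shao (2020) take the likelihood theory from Fang *and others* (2005) and add the argument of Fan and Li (2001). They expand the likelihood on a shrinking sphere, invoke concavity to reach the global maximizer, and use further expansions for sparsity and normality. These expansions treat the baseline survival function as a finite-dimensional parameter.

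We prove their two theorems without any prior result on cure models. The idea is to leave the gradient $G_n$ of the unpenalized log likelihood in the score equations as an unknown. The estimation error is then linear in $G_n$, up to noise and a negligible remainder. A monotone penalty gives a one-sided bound on the inner product of $G_n$ with that error, and this bounds $G_n$. Rate, sparsity and normality follow in a few lines each.

Several ingredients are borrowed. The comparison with a Breslow-type estimator and the use of score equations indexed by functions of bounded variation are Murphy's. Deriving oracle properties from estimating equations goes back at least to Johnson *and others* (2008). Volterra equations are a familiar tool in related models (Dabrowska, 2005).

Our hypotheses are not those printed by Zhu and Shao (2020), because the printed statements are false. The main change is that we assume finite follow-up where they assume $\int_0^\infty P(C>t)\,dH_0(t)<\infty$, with $C$ the censoring time and $H_0$ the baseline cumulative hazard. We also state the regularity and penalty conditions that their argument leaves implicit.

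Section 2 defines the estimator and Section 3 proves the theorems. Section 4 gives the counterexamples, and Section 5 is a discussion. The remaining proofs are in the Supplementary Material, Section 6.

## 2. The Penalized Likelihood Estimator

The failure time $T^*$, which is infinite for cured subjects, and the censoring time $C$ are independent given covariates $(x,z)$. We observe $n$ independent copies of $O=(T,\Delta,x,z)$, where $T=\min(T^*,C)$ and $\Delta=1\{T^*\le C\}$. The model is
$$P(T^*>t\mid x,z)=1-\pi(z)+\pi(z)\,S(t)^{\exp(\beta^{\mathrm T}x)},\qquad \pi(z)=\frac{e^{\gamma^{\mathrm T}z}}{1+e^{\gamma^{\mathrm T}z}},\qquad S=e^{-H}.$$
Write $\theta=(\gamma,\beta)\in\mathbb R^d$ and $\Psi=(\theta,H)$, with true value $\Psi_0=(\theta_0,H_0)$. Let $A$ index the nonzero coordinates of $\theta_0$. The subscripts 1 and 2 denote the coordinates in and outside $A$. We write $\mathbb P_n$ for the sample mean and $P$ for the expectation over $O$.

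With $\eta=\gamma^{\mathrm T}z-ue^{\beta^{\mathrm T}x}$, the average log likelihood is
$$\begin{gathered}\ell_n(\theta,H)=\mathbb P_n\big[\Delta\log H\{T\}+\phi(\theta,H(T))\big],\\ \phi(\theta,u)=\Delta(\beta^{\mathrm T}x+\eta)+(1-\Delta)\log(1+e^\eta)-\log(1+e^{\gamma^{\mathrm T}z}),\end{gathered}$$
where $H\{t\}$ is the jump of $H$ at $t$. The estimator $\hat\Psi=(\hat\theta,\hat H)$ is any measurable maximizer of
$$\ell_n(\theta,H)-Q_n(\theta),\qquad Q_n(\theta)=\sum_{j=1}^d p_{nj}(|\theta_j|),$$
over $\theta\in\Theta$ and step functions $H$ with jumps at the observed failure times. The penalties may depend on the data. We assume the following.

**(C1)** The covariates are bounded, $\Theta$ is compact, and $\theta_0$ is interior to $\Theta$.

**(C2)** For some $\tau<\infty$, we have $C\le\tau$ and $P(C=\tau)>0$. The function $H_0$ is continuous, with $0<H_0(\tau)<\infty$.

**(C3)** No other pair $(\theta,H)$, with $\theta\in\Theta$ and $H:[0,\tau]\to[0,\infty]$ a continuous cumulative hazard, gives the same law of $O$. The efficient information $\tilde I$, defined in Section 3, is positive definite.

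One can arrange (C2) by censoring the data at any $\tau$ with $P(C\ge\tau)>0$ and $0<H_0(\tau)<\infty$, provided $H_0$ is continuous.

Throughout, $c$ and $M$ are positive constants that may change from line to line. For $\theta\in\Theta$ and $u\ge0$,
$$\omega(\theta,u):=-\partial_u\phi=e^{\beta^{\mathrm T}x}\Big\{\Delta+(1-\Delta)\frac{e^\eta}{1+e^\eta}\Big\}\quad\text{satisfies}\quad c\Delta\le\omega\le M. \tag{1}$$
Hence $\phi\le M-c\Delta u$, and the criterion tends to $-\infty$ when a jump tends to $0$ or $\infty$. A maximizer therefore exists whenever $Q_n$ is lower semicontinuous. Differentiating in each jump gives the Breslow equation
$$d\hat H=\frac{dN_n}{\hat W_n},\qquad N_n(t)=\mathbb P_n[\Delta1\{T\le t\}],\qquad \hat W_n(t)=\mathbb P_n\big[1\{T\ge t\}\,\omega(\hat\theta,\hat H(T))\big]. \tag{2}$$

## 3. Asymptotic Properties

We first define the Fisher information. Let $\dot\phi$, $\ddot\phi$ and $\omega_0$ be the gradient of $\phi$ in $(\theta,u)$, its Hessian, and $\omega$, all evaluated at $(\theta_0,H_0(T))$. Put
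$$N(t)=P[\Delta1\{T\le t\}],\qquad W(t)=P[1\{T\ge t\}\,\omega_0].$$
By (C1) and (C2), $c\le W\le M$ on $[0,\tau]$.

A *direction* is a pair $v=(\alpha,h)\in\mathbb R^d\times L^2(H_0)$. Set $H_h(t)=\int_0^th\,dH_0$ and $\bar v=(\alpha,H_h(T))\in\mathbb R^{d+1}$. The score and the efficient information are given by
$$s_v=\Delta h(T)+\dot\phi^{\mathrm T}\bar v,\qquad \alpha^{\mathrm T}\tilde I\alpha=\inf_hPs_{(\alpha,h)}^2 .$$
For $\kappa\in\mathbb R^d$ and a signed measure $D$ on $(0,\tau]$, identified with its distribution function, define the information form
$$I\big((\kappa,D),v\big)=\int hW\,dD-P\big[\bar v^{\mathrm T}\ddot\phi\,(\kappa,D(T))\big]. \tag{3}$$
The usual identities hold:
$$Ps_v=0,\qquad dN=W\,dH_0,\qquad I\big((\kappa,H_k),v\big)=P\,s_{(\kappa,k)}s_v . \tag{4}$$
For bounded $h,k$, the first and third follow by differentiating the identity that the likelihood ratio has mean one along $\theta=\theta_0+y\alpha+y'\kappa$, $dH=(1+yh+y'k)\,dH_0$. The second is the first with $\alpha=0$. They extend to $L^2(H_0)$ by continuity.

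Let $a_n=\max_{j\in A}p'_{nj}(|\theta_{0j}|)$. The conditions on the penalty are as follows, with limits in probability.

**(P1)** Each $p_{nj}$ is nondecreasing, vanishes at $0$, and is twice differentiable except at finitely many points.

**(P2)** For $j\in A$ and large $n$, $p''_{nj}$ exists on a fixed neighborhood of $|\theta_{0j}|$ and tends to $0$ uniformly there.

**(P3)** $\sqrt n\,m_n\to\infty$, where $m_n=\min_{j\notin A}\inf\{p'_{nj}(y):0<y<n^{-1/2}\log n\}$.

**(P4)** $Q_n(\theta_0)-\inf_\Theta Q_n\to0$.

Conditions (P1)–(P3) are those of Zhu and Shao (2020), with (P2) read locally uniformly, as their Taylor expansions require. Condition (P4) holds for every $\Theta$ if $Q_n(\theta_0)\to0$. If $a_n\to0$, it also follows from (P1) and (P2) when $\Theta$ is a small ball around $\theta_0$. The results thus cover both global and local maximizers.

Let $\|g\|_{BV}$ be the supremum norm plus the total variation on $[0,\tau]$, and put
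$$\varepsilon_n=|\hat\theta-\theta_0|+\|\hat H-H_0\|_\infty,\qquad G_n=\partial_\theta\ell_n(\hat\theta,\hat H).$$
The following lemmas assume (C1)–(C3) and are proved in Section 6.

**Lemma 1.** Under (P4), $\varepsilon_n\to0$ in probability.

**Lemma 2.** For $b\in\mathbb R^d$ and $g$ of bounded variation, there is a direction $v=(\alpha,h)$ with $|\alpha|+\|h\|_{BV}\le M(|b|+\|g\|_{BV})$ such that
$$I\big((\kappa,D),v\big)=b^{\mathrm T}\kappa+\int g\,dD\qquad\text{for all }(\kappa,D).$$
If $g=0$, then $\alpha=\tilde I^{-1}b$.

**Lemma 3.** If $\varepsilon_n\to0$ in probability, then uniformly over $|\alpha|+\|h\|_{BV}\le M$, we have $\mathbb P_ns_v=O_p(n^{-1/2})$ and
$$I(\hat\Psi-\Psi_0,v)=\mathbb P_ns_v-\alpha^{\mathrm T}G_n+o_p(n^{-1/2}+\varepsilon_n). \tag{5}$$

**Theorem 1.** Under (C1)–(C3), (P1), (P2) and (P4),
$$|\hat\theta-\theta_0|+\sup_{t\le\tau}|\hat H(t)-H_0(t)|=O_p(n^{-1/2}+a_n).$$
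The same bound holds for $\sup_{t\le\tau}|\hat S(t)-S_0(t)|$ and for $|G_n|$.

**Proof of Theorem 1.** Let $\rho_n=n^{-1/2}+|G_n|$. Apply (5) to the directions that Lemma 2 provides for the functionals $\kappa_j$ and $D(t)$, $t\le\tau$. This gives $\varepsilon_n=O_p(\rho_n)+o_p(\varepsilon_n)$, so $\varepsilon_n=O_p(\rho_n)$. The directions for $\kappa_1,\dots,\kappa_d$ then give
$$\hat\theta-\theta_0=\mathbb P_ns^*-\tilde I^{-1}G_n+o_p(\rho_n), \tag{6}$$
where $s^*$ is the vector of their scores. By (4) and Lemma 2, $s^*$ has mean zero and covariance $\tilde I^{-1}$.

With probability tending to one, $\hat\theta$ is an interior maximizer of $\ell_n(\cdot,\hat H)-Q_n$. Therefore
$$G_{nj}=\operatorname{sgn}(\theta_{0j})\,p'_{nj}(|\theta_{0j}|)+o_p(\varepsilon_n)\quad(j\in A),\qquad \hat\theta_jG_{nj}\ge0\quad(j\notin A). \tag{7}$$
The first relation is stationarity combined with (P2). The second holds because moving $\hat\theta_j$ toward zero cannot increase the penalty. Hence
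$$G_n^{\mathrm T}(\hat\theta-\theta_0)\ge-Ma_n\varepsilon_n-o_p(\varepsilon_n^2).$$
Multiplying (6) by $G_n^{\mathrm T}$ now yields
$$G_n^{\mathrm T}\tilde I^{-1}G_n\le O_p(n^{-1/2}+a_n)\,\rho_n+o_p(\rho_n^2).$$
Since $\tilde I^{-1}$ is positive definite, $\rho_n=O_p(n^{-1/2}+a_n)$. Finally, $|\hat S-S_0|\le|\hat H-H_0|$. ∎

Let $p'_n$ be the vector with entries $\operatorname{sgn}(\theta_{0j})p'_{nj}(|\theta_{0j}|)$, $j\in A$.

**Theorem 2.** Assume (C1)–(C3), (P1)–(P4) and $a_n=O_p(n^{-1/2})$.

a. *Sparsity:* $P(\hat\theta_2=0)\to1$.

b. *Asymptotic normality:* for every direction $v=((\alpha_1,0),h)$ with $h$ of bounded variation,
$$\sqrt n\,\big\{I(\hat\Psi-\Psi_0,v)+\alpha_1^{\mathrm T}p'_n\big\}\to_dN(0,Ps_v^2).$$
Moreover,
$$\sqrt n\,\big\{\tilde I_{11}(\hat\theta_1-\theta_{01})+p'_n\big\}\to_dN(0,\tilde I_{11}).$$

**Proof of Theorem 2.** By Theorem 1, $\varepsilon_n$ and $G_n$ are $O_p(n^{-1/2})$. Suppose that $j\notin A$ and $0<|\hat\theta_j|<n^{-1/2}\log n$. Moving $\hat\theta_j$ toward zero lowers the penalty at rate at least $m_n$, so optimality forces $|G_{nj}|\ge m_n$. By (P3), this event has probability tending to zero, which proves part a.

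The first limit in part b follows from (5), (7) and the central limit theorem. For the second, multiply (6) by $\sqrt n\,\tilde I$, keep the rows in $A$, and use part a and (7). ∎

On the directions in part b, $I$ is the Fisher information of the model with the zero effects removed, and $\tilde I_{11}$ is the efficient information of that model. The first limit is therefore the statement of Zhu and Shao (2020), baseline included. Their additional term involving $p''_n$ is $o_p(1)$ by (P2).

All the penalty conditions hold for SCAD when $\lambda_n\to0$ and $\sqrt n\lambda_n/\log n\to\infty$. They hold for the adaptive LASSO $p_{nj}(y)=\lambda_ny/|\tilde\theta_j|$ when $\sqrt n\lambda_n\to0$, $n\lambda_n\to\infty$, and $\tilde\theta$ is $\sqrt n$-consistent with no zero coordinate. In both cases $\sqrt n(\hat\theta_1-\theta_{01})\to_dN(0,\tilde I_{11}^{-1})$.

## 4. Why the Hypotheses Must Be Changed

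Consider a model with no $x$ and one covariate $z$, equal to $0$ or $1$ with equal probability. The probability of being uncured is $1/2$ when $z=0$ and $e^\gamma/(1+e^\gamma)$ when $z=1$. Take $\gamma_0\ne0$, $H_0(t)=t$, and the SCAD penalty with $\lambda_n=n^{-1/4}$, so that $a_n=0$ for large $n$. Let $C=1$ when $z=0$, and $C>1$ when $z=1$.

The first group determines $H$ on $[0,1]$, and the second then determines $\gamma$, with positive information. Our theorems thus apply to the data censored at $\tau=1$. They fail for the full data.

**Proposition 1.** In both cases below, $\int_0^\infty P(C>t)\,dH_0(t)<\infty$.

a. If $P(C>t\mid z=1)=e^{-3(t-1)}$ for $t\ge1$, then $\sup_t|\hat S(t)-S_0(t)|$ is not $O_p(n^{-1/2})$.

b. If $P(C>t\mid z=1)=t^{-2}$ for $t\ge1$, then $\sqrt n(\hat\gamma-\gamma_0)$ does not converge in law to a centered normal distribution.

The proof is in Section 6. In part b, $S_0(\infty)=0$ lies on the boundary of the constraint $S\ge0$, and follow-up is long enough for this to affect $\hat\gamma$. Self and Liang (1987) study the parametric analogue.

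The other main additions also have a purpose.

- Without (C3), the model with $z\equiv1$ and no $x$ would be allowed. There only $\pi(1-S)$ is identified on $[0,\tau]$.
- Without (P4), a penalty equal to a large constant away from zero would be allowed. It satisfies (P1) and (P2) with $a_n=0$, but forces $\hat\theta=0$ when $0\in\Theta$.
- The LASSO with $\lambda_n=n^{-1/4}$ satisfies (P1)–(P4), but not $a_n=O_p(n^{-1/2})$. By (6), (7) and the optimality condition $|G_{nj}|\le\lambda_n$, sparsity then requires $\|\tilde I_{21}\tilde I_{11}^{-1}\operatorname{sgn}\theta_{01}\|_\infty\le1$, as in Zou (2006). Unless this vector is zero, rescaling an inactive covariate violates the requirement.

## 5. Discussion

The penalty enters the proof only through (P4) and the first-order conditions. No quadratic expansion of the likelihood or profile likelihood is needed, and neither is concavity or a preliminary theory of the unpenalized estimator. The treatment of the baseline is also short. Consistency needs no prior bound on $\hat H(\tau)$, and Gronwall's inequality inverts the information without compact operators or a general theorem on Z-estimators.

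Proposition 1 shows that the integrability condition cannot replace (C2), but it does not show that (C2) is the weakest possible assumption. We have not determined whether the rate for $\hat\theta$ alone, or sparsity, holds under integrability. We have also not treated censoring without an atom at $\tau$, or time-dependent covariates.

## 6. Supplementary Material

**Proof of Lemma 1.** By the subsequence criterion, we may assume that (P4) holds almost surely. Fix an outcome for which it holds, $\mathbb P_n$ converges weakly to $P$, and $R_n(t)=\mathbb P_n1\{T\ge t\}$ converges uniformly to $P(T\ge t)$. It suffices to show that every subsequence has a further subsequence along which $\varepsilon_n\to0$.

By (1), $\hat W_n$ is a bounded, nondecreasing, $M$-Lipschitz function of $R_n$. The Arzelà–Ascoli theorem gives a subsequence along which $\hat\theta\to\theta^*$ and $\hat W_n\to W^*$ uniformly, with $W^*$ nonincreasing and left-continuous. Also by (1), $\hat W_n\ge cj/n$ at the $j$th largest failure time, so
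$$\int\hat W_n^{-1/2}\,dN_n\le M. \tag{8}$$

For $\delta>0$, let $dH_n^\delta=dN_n/(\hat W_n+\delta)$, and let $d\tilde H_n=dN_n/W$. Note that $H_n^\delta\le\hat H$, that $\phi$ decreases in $u$, and that $\log(1+y)\le\sqrt y$. Thus (8), optimality and (P4) give
$$\ell_n(\hat\theta,H_n^\delta)\ge\ell_n(\hat\theta,\hat H)-M\sqrt\delta\ge\ell_n(\theta_0,\tilde H_n)-M\sqrt\delta-o(1).$$
The measure $N$ has no atoms, and $W$ and $W^*$ are monotone. Weak convergence therefore gives $H_n^\delta\to H^\delta=\int_0^\cdot dN/(W^*+\delta)$ and $\tilde H_n\to H_0$. The convergence is uniform because the functions are monotone and the limits are continuous. Passing to the limit,
$$P\Big[\Delta\log\frac{W(T)}{W^*(T)+\delta}+\phi(\theta^*,H^\delta(T))-\phi(\theta_0,H_0(T))\Big]\ge-M\sqrt\delta .$$

Let $\delta\downarrow0$ and apply monotone convergence to the first two terms. The first has a finite limit, since (8) implies $\int(W^*)^{-1/2}dN\le M$. We obtain $P\log\Lambda\ge0$, where $\Lambda$ is the likelihood ratio of $(\theta^*,H^*)$ to $\Psi_0$ and $H^*=\int_0^\cdot dN/W^*$. Since $P\Lambda\le1$, Jensen's inequality forces $\Lambda=1$ almost surely. By (C3), $\theta^*=\theta_0$ and $H^*=H_0$.

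Consequently $W^*=W\ge c$, $N$-almost everywhere. By left-continuity and monotonicity, $W^*\ge c$ up to and including the right endpoint of the support of $N$. Hence $\hat H=\int_0^\cdot dN_n/\hat W_n\to H_0$ uniformly. ∎

**Proof of Lemma 2.** For a direction $v=(\alpha,h)$, put $F(t)=\int_0^th^2dH_0$, so that $H_h(t)^2\le H_0(\tau)F(t)$. On $\{\Delta=1\}$ we have $|h(T)|\le|s_v|+M|\alpha|+M|H_h(T)|$. Square this, integrate over $\{\Delta=1,\,T\le t\}$, and use $dN=W\,dH_0$ to get
$$F(t)\le M\Big(Ps_v^2+|\alpha|^2+\int_0^tF\,dH_0\Big).$$
By (C3), $|\alpha|^2\le MPs_v^2$. Gronwall's inequality then gives $|\alpha|^2+F(\tau)\le MPs_v^2$, and the reverse bound is immediate. Thus $Ps_ws_v$ is an equivalent inner product on $\mathbb R^d\times L^2(H_0)$.

By the Riesz representation theorem, there is a direction $v$ of norm at most $M(|b|+\|g\|_\infty)$ such that
$$Ps_{(\kappa,k)}s_v=b^{\mathrm T}\kappa+\int gk\,dH_0\qquad\text{for all }(\kappa,k). \tag{9}$$
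Split $\ddot\phi\,\bar v$ into its $\theta$ and $u$ components. By Fubini's theorem, (3) reads
$$I\big((\kappa,D),v\big)=-\kappa^{\mathrm T}P(\ddot\phi\,\bar v)_\theta+\int(hW-B)\,dD,\qquad B(t)=P\big[1\{T\ge t\}(\ddot\phi\,\bar v)_u\big].$$
By (4) and (9), $-P(\ddot\phi\,\bar v)_\theta=b$, and $hW-B=g$ holds $H_0$-almost everywhere. Redefine $h=(g+B)/W$ everywhere, which leaves $\bar v$ unchanged. The required identity now holds for every $D$. The bound on $\|h\|_{BV}$ follows because $\|B\|_{BV}\le MP|\bar v|$ and $W$ is monotone and bounded below.

If $g=0$, then (9) says that $v$ maximizes $2b^{\mathrm T}\kappa-Ps_{(\kappa,k)}^2$. Maximizing over $k$ leaves $2b^{\mathrm T}\kappa-\kappa^{\mathrm T}\tilde I\kappa$, so $\alpha=\tilde I^{-1}b$. ∎

**Proof of Lemma 3.** We use one fact about empirical processes. For a fixed bounded $\psi$, the class $\{\psi(O)g(T):\|g\|_{BV}\le M\}$ is Donsker (van der Vaart, 1998, Theorem 19.5 and Example 19.11). Hence $(\mathbb P_n-P)[\psi g(T)]$ is $O_p(n^{-1/2})$ uniformly over the class. It is $o_p(n^{-1/2})$ uniformly over the members with $\|g\|_\infty\le M\varepsilon_n$. The bound on $\mathbb P_ns_v$ follows, since $Ps_v=0$.

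By (2), $\mathbb P_n[\Delta h(T)]=\mathbb P_n[\omega(\hat\theta,\hat H(T))\int_0^Th\,d\hat H]$. Therefore
$$\alpha^{\mathrm T}G_n=\mathbb P_n\Big[\Delta h(T)+\nabla\phi(\hat\theta,\hat H(T))^{\mathrm T}\Big(\alpha,\int_0^Th\,d\hat H\Big)\Big].$$
Write $(\kappa,D)=\hat\Psi-\Psi_0$ and $J(t)=\int_0^th\,dD$. Integration by parts gives $\|J\|_\infty\le M\varepsilon_n$. On the event $\varepsilon_n\le1$, substitute
$$\int_0^Th\,d\hat H=H_h(T)+J(T),\qquad \nabla\phi(\hat\theta,\hat H(T))=\dot\phi+\ddot\phi\,(\kappa,D(T))+O(\varepsilon_n^2).$$
This yields
$$\alpha^{\mathrm T}G_n=\mathbb P_ns_v+\mathbb P_n\big[\bar v^{\mathrm T}\ddot\phi\,(\kappa,D(T))-\omega_0J(T)\big]+O(\varepsilon_n^2).$$
The bracket is a finite sum of terms $\psi(O)g(T)$ with $\psi$ fixed and bounded, $\|g\|_{BV}\le M$ and $\|g\|_\infty\le M\varepsilon_n$. Replacing $\mathbb P_n$ by $P$ in it therefore costs $o_p(n^{-1/2})$. Since $P[\omega_0J(T)]=\int hW\,dD$, the result of that replacement is $-I(\hat\Psi-\Psi_0,v)$. ∎

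**Proof of Proposition 1.** For part a, $P(\Delta=1,T>t)\le Me^{-4t}$, so the last failure time $t^*$ is at most $\frac14\log n+O_p(1)$. After $t^*$ the estimator $\hat S$ is constant, while $S_0$ falls from $e^{-t^*}$ to $0$. The error is thus at least $e^{-t^*}/2$, which is of order at least $n^{-1/4}$ in probability.

For part b, suppose that there is a centered normal limit. Then $G_n=0$ with probability tending to one, and we work on that event. Write $S$ for $\hat S$ and $S_\infty$ for its final value. Let $\pi$ and $\pi_0$ be the fitted and true uncured probabilities in group $z=1$. Let $w_i$ be the fitted value of $\omega$ for subject $i$, and put
$$V(t)=\sum_{T_i>t,\ \Delta_i=0}\frac{w_i}{S(T_i)},\qquad \mu(t)=\sum_{T_i>t}w_i-S(t)V(t).$$

*Step 1: bounds on $\mu$.* The function $\mu$ changes only at failure times and vanishes from the last one on. At a failure time where $\hat H$ jumps by $y$, denote the values before and after by superscripts $-$ and $+$. By (2),
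$$\mu^-=1/y-S^-V,\qquad \mu^+=1/y-1-S^+V,\qquad S^+=e^{-y}S^- . \tag{10}$$
Hence
$$\frac{\mu^-}{S^-}-\frac{\mu^+}{S^+}=\Big(\frac1{1-e^{-y}}-\frac1y\Big)\Big(\frac1{S^+}-\frac1{S^-}\Big).$$
The first factor lies in $(\frac12,1)$. Summing over the failures after $t$ gives
$$0\le\tfrac12\{S(t)/S_\infty-1\}\le\mu(t)\le S(t)/S_\infty-1. \tag{11}$$

*Step 2: $1/S_\infty=o_p(\sqrt n)$.* Let $n_z$ be the size of group $z$, let $d_z$ be its number of failures in $[0,1]$, and let $s=S(1)$. The equation $G_n=0$ says that the $w_i$ in group 1 sum to $n_1\pi$. A censored member of that group has $w_i/S(T_i)=(1-w_i)\pi/(1-\pi)$, so $V(1)=n_1\pi$. It follows that
$$\mu(0)=\frac{2d_0-n_0(1-s)}{1+s},\qquad \mu(1)=n_1\pi(1-s)-d_1 .$$
Both are nonnegative by (11). Thus $1-s\le2d_0/n_0$, and
$$\pi\ge\tilde\pi+\frac{\mu(1)}{2n},\qquad\text{where }\tilde\pi=\frac{d_1/n_1}{2d_0/n_0}.$$
Both $\sqrt n(\pi-\pi_0)$ and $\sqrt n(\tilde\pi-\pi_0)$ have centered normal limits. In any joint subsequential limit their difference is nonnegative with mean zero, so it vanishes. Hence $\mu(1)=o_p(\sqrt n)$. Since $s\ge e^{-1}-o_p(1)$, (11) shows that $L:=1/(\pi S_\infty)=o_p(\sqrt n)$.

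*Step 3: $S_\infty=O_p(n^{-1/2})$.* Let $\bar S=1-\pi+\pi S$, and let $\bar S_0$ be its true value. At a failure time after 1, the number at risk is $Y=1/y+(1-\pi)V/\pi$. Since $\mu^-\ge0$, we have $Y\ge\bar S^-V/\pi$. By (10) and (11),
$$(S^--S^+)V=(e^y-1)(1/y-1-\mu^+)\ge1-(S^--S^+)/S_\infty .$$
Together these give $1-\bar S^+/\bar S^-\ge1/(Y+L)\ge1/Y-L/Y^2$. Also $\mu(1)\ge0$ gives $\bar S(1)\le1-d_1/n_1$. Summing over the failures in $(1,\log n]$,
$$\log\bar S(\log n)\le\log(1-d_1/n_1)-\sum Y^{-1}+L\sum Y^{-2}. \tag{12}$$

The true hazard $r(t)$ in group 1 is at most $Me^{-t}$. With probability tending to one, $Y(t)\ge cn/t^2$ throughout $(1,\log n]$. Thus $\int_1^{\log n}r/Y\,dt=O_p(1/n)$. This integral is both the compensator of $\sum Y^{-2}$ and the predictable variation of the Nelson–Aalen martingale. Lenglart's inequality (Andersen *and others*, 1993, Section II.5) therefore gives
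$$\sum Y^{-2}=O_p(1/n),\qquad \sum Y^{-1}=\log\frac{\bar S_0(1)}{\bar S_0(\log n)}+O_p(n^{-1/2}).$$
We also have $1-d_1/n_1=\bar S_0(1)+O_p(n^{-1/2})$ and $\bar S_0(\log n)=1-\pi_0+\pi_0/n$. So (12) yields $\bar S(\log n)\le1-\pi_0+O_p(n^{-1/2})$, and
$$\pi S_\infty\le\bar S(\log n)-(1-\pi)\le O_p(n^{-1/2}).$$
This contradicts Step 2. ∎

## References

ANDERSEN, P. K., BORGAN, Ø., GILL, R. D. AND KEIDING, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

DABROWSKA, D. M. (2005). Estimation in a class of semiparametric transformation models. arXiv:math/0511506.

FAN, J. AND LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

FANG, H.-B., LI, G. AND SUN, J. (2005). Maximum likelihood estimation in a semiparametric logistic/proportional-hazards mixture model. *Scandinavian Journal of Statistics* **32**, 59–75.

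HOU, J., CHAMBERS, C. D. AND XU, R. (2016). A nonparametric maximum likelihood approach for partially observed cured data with left truncation and right-censoring. arXiv:1609.00031.

JOHNSON, B. A., LIN, D. Y. AND ZENG, D. (2008). Penalized estimating functions and variable selection in semiparametric regression models. *Journal of the American Statistical Association* **103**, 672–680.

KUK, A. Y. C. AND CHEN, C.-H. (1992). A mixture model combining logistic regression with proportional hazards regression. *Biometrika* **79**, 531–541.

LIU, X., PENG, Y., TU, D. AND LIANG, H. (2012). Variable selection in semiparametric cure models based on penalized likelihood, with application to breast cancer clinical trials. *Statistics in Medicine* **31**, 2882–2891.

LIU, X. AND ZENG, D. (2013). Variable selection in semiparametric transformation models for right-censored data. *Biometrika* **100**, 859–876.

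LU, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Annals of the Institute of Statistical Mathematics* **60**, 545–574.

MASUD, A., TU, W. AND YU, Z. (2018). Variable selection for mixture and promotion time cure rate models. *Statistical Methods in Medical Research* **27**, 2185–2199.

MOHAMMAD, K. A., HIROSE, Y., SURYA, B. AND YAO, Y. (2019). Efficient estimation for the Cox proportional hazards cure model. arXiv:1905.08424.

MURPHY, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Annals of Statistics* **22**, 712–731.

MURPHY, S. A. (1995). Asymptotic theory for the frailty model. *Annals of Statistics* **23**, 182–198.

PENG, Y. AND DEAR, K. B. G. (2000). A nonparametric mixture model for cure rate estimation. *Biometrics* **56**, 237–243.

SELF, S. G. AND LIANG, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* **82**, 605–610.

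SY, J. P. AND TAYLOR, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* **56**, 227–236.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

ZHANG, H. H. AND LU, W. (2007). Adaptive Lasso for Cox's proportional hazards model. *Biometrika* **94**, 691–703.

ZHU, Z. AND SHAO, Y. (2020). On consistent variable selection in semiparametric mixture cure models. *JSM Proceedings*, American Statistical Association.

ZOU, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.
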